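\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SIC}{\mathrm{SIC}}
\newcommand{\Load}{\mathrm{Load}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title[Package-Exchange Robot Routing Is Hard to Approximate]{Package-Exchange Robot Routing Is Hard to Approximate: Flowtime on Subcubic Graphs and Makespan on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove two inapproximability theorems for the package-exchange robot-routing problem (PERR) on $n$-node graphs. The first concerns the flowtime, the sum of the times at which the robots reach their goals for good. For every fixed $\epsilon>0$ it is NP-hard to approximate within $2^{(\log n)^{1-\epsilon}}$, even on graphs of maximum degree three. The second concerns the makespan. For some constant $c_0>0$ it is NP-hard to approximate within an additive error of $c_0n$, even on fully occupied trees of diameter five and unbounded degree. Hence, unless $\mathrm P=\mathrm{NP}$, the makespan of PERR, and of parallel token swapping, has no polynomial-time approximation scheme on trees, not even an asymptotic one.
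\end{abstract}
\maketitle

\section{Statement of the Problem}
An instance of PERR consists of a connected undirected graph $G$ with $n$ nodes and robots $r_1,\dots,r_k$ with distinct starts $s_i$ and distinct goals $g_i$. During a timestep each robot waits or crosses one edge. The only rule is that a node holds at most one robot at a time. In particular, neighboring robots may swap, and the robots on a cycle may rotate. A \emph{solution} is a finite sequence of timesteps that brings all robots to their goals, where they then remain.

\begin{definition}[arrival time, makespan, flowtime]
The \emph{arrival time} $\tau_i$ is the earliest time from which $r_i$ never leaves $g_i$. The \emph{makespan} of a solution is $\max_i\tau_i$. Its \emph{flowtime}, also called its sum of costs, is $\sum_i\tau_i$.
\end{definition}

The flowtime is at least the sum of individual costs $\SIC=\sum_i\operatorname{dist}(s_i,g_i)$. All logarithms are binary.

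\section{Applications and Earlier Work}
PERR was introduced by Ma et al.\ (2016) as a model of robots that can hand packages to one another. It relaxes multi-agent path finding (MAPF), in which swaps are forbidden. The relaxation removes the sliding-puzzle aspect of MAPF: every instance is solvable, and simple algorithms come with guarantees. Drain (2018) gives two of them. Restriction to individual paths has makespan $O(\SIC+k^2)$ and is nearly optimal in his experiments on sparse maps. Bubbletree works inside a tree and has makespan $O(n)$. This raises the question of how close to optimal a polynomial algorithm can be once swaps are allowed.

The known lower bounds leave a great deal of room. Ma et al.\ show that minimizing the flowtime exactly is NP-hard, and we know of no stronger result for this objective in PERR. They also show that the makespan is NP-hard to approximate within any factor below $4/3$. That proof separates makespan $3$ from makespan $4$, so it does not exclude an algorithm that always loses at most one timestep.

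Our first result (Theorem \ref{flow}) is that swaps do not make the flowtime approximable. Let $\gamma=2^{(\log n)^{1-\epsilon}}$. On graphs of maximum degree three, it is NP-hard to tell whether the robots can follow individual shortest paths, without any swap, at flowtime $(1+1/\gamma)\SIC$, or whether every solution has flowtime above $\gamma\cdot\SIC$. Under the sliding scale conjecture of Bellare et al.\ (1993), $\gamma$ can be taken to be a fixed power of $n$. The proof uses the fact that a robot pays until it stops for good. The same feature is behind the recent NP-hardness of the flowtime for unlabeled robots (Ma 2026).

Our second result (Theorem \ref{tree}) concerns the makespan on trees. On a fully occupied tree, PERR is the same as routing via matchings, also known as parallel token swapping. There $3n$ timesteps always suffice (Alon et al.\ 1994), and in fact $3n/2+O(\log n)$ do (Zhang 1999). Finding the exact optimum is NP-hard (Aichholzer et al.\ 2022), as it is for MAPF on trees (Geft 2026). We show that an additive error of $\Omega(n)$ is unavoidable unless $\mathrm P=\mathrm{NP}$, already on trees of diameter five. Thus no polynomial algorithm improves on the order of the worst-case additive error of bubbletree, and the hardness of approximating the makespan is not an effect of very short solutions.

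Sections \ref{roads} and \ref{gap} treat the flowtime. Sections \ref{trees} and \ref{analysis} treat the makespan and can be read independently.

\section{Toll Roads}\label{roads}
The construction rests on one observation:
\begin{equation}\label{toll}
\text{if a robot other than $r_i$ occupies $g_i$ at time $t$, then $\tau_i>t$.}
\end{equation}
A row of $b$ goals therefore acts as a toll. Passing it at time $t$ costs about $bt$, and this price is paid once, however many robots pass. Now put such a row at the beginning of a long empty road. A robot driving forward meets the toll early, when it is cheap. A robot driving backward meets it late, when it is expensive. This gives one-way roads in an undirected graph, and lets us simulate the following form of the directed Steiner forest problem.

\begin{definition}[gate network]
A \emph{gate network of depth $D$} is a directed graph with layers $V_0,\dots,V_{D+1}$ in which every arc leads from one layer to the next. The vertices of $V_0$ and $V_{D+1}$ are matched into source--sink pairs, called \emph{demands}. Every other vertex $u$ is a \emph{gate} and has a positive integer weight $w(u)$, written in unary. We require that each source can reach its sink and that each gate has an incoming and an outgoing arc. A set $S$ of gates is \emph{feasible} if each source can reach its sink using only gates of $S$.
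\end{definition}

\begin{definition}[polite solution]
A solution is \emph{polite} if every robot waits at its start and then follows a shortest path to its goal without stopping, and no robot enters a node that another robot occupied one timestep earlier.
\end{definition}

A polite solution has no swaps or rotations, so it is also a solution of MAPF.

\begin{lemma}[Toll Road Lemma]\label{roadlemma}
Fix $D$. Given a gate network of depth $D$ and positive integers $W,\gamma$ in unary, we can build in polynomial time a PERR instance of maximum degree three with the following properties.
\begin{enumerate}
\item If some feasible set has weight at most $W$, then some polite solution has flowtime at most $(1+1/\gamma)\SIC$.
\item If every feasible set has weight above $64\gamma^2W$, then every solution has flowtime above $\gamma\cdot\SIC$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Z$ be the maximum of the number of vertices, the number of arcs, the largest weight, and $64\gamma^2W$. Put
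\[
B=10Z^3,\qquad b_j=B^{D+1-j},\qquad T_j=B^{D+2+j},\qquad U=B^{2D+3}.
\]
Then $b_jT_j=U$, $b_jT_{j+1}=BU$ and $T_{D+1}=U$.

\emph{The instance.} A \emph{funnel} is a rooted tree with at most two children per node and all leaves at depth $Z$. Any number of leaves from $1$ to $Z$ can be obtained with at most $Z^2+1$ nodes.
\begin{itemize}
\item Each gate $u\in V_j$ becomes a \emph{station}. It consists of an in-funnel with one leaf per incoming arc, an out-funnel with one leaf per outgoing arc, and a path with $Z^2b_j$ interior nodes joining the two roots. Exactly $w(u)Zb_j$ of these interior nodes are \emph{toll nodes}.
\item The station of a source is just an out-funnel, and that of a sink is just an in-funnel. Each demand has a robot, its \emph{traveller}, going from the root of the former to the root of the latter.
\item Each arc leaving $V_j$ becomes a \emph{road}, a path joining the two corresponding funnel leaves. In the direction of the arc, its interior consists of $b_j$ toll nodes, called its \emph{valve}, followed by $T_{j+1}$ plain nodes.
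\item Each toll node gets a pendant leaf. A robot, its \emph{keeper}, starts on that leaf and has the toll node as its goal.
\end{itemize}
As padding, add $y=\lceil\sqrt{15\gamma WZU}\,\rceil$ separate paths of length $y$, each with one robot going from end to end. Finally, link the connected components in a chain by edges between distinct nodes of degree at most two. These edges are bridges that lie on no simple path from a start to its goal, so we ignore them. The graph has maximum degree three and size $Z^{O(D)}$.

All stations in a layer have the same length, and so do all roads leaving a layer. We can therefore assign \emph{levels} to the nodes of the stations and roads, so that travellers start on level $0$ and every edge, taken in the forward direction, raises the level by one. Hence a directed source--sink path gives a shortest path for its traveller. Such a path has at most $2(Z+1)+Z^2b_j+b_j\le T_0$ nodes in a station of layer $j$ and the following valve. These nodes thus have level at most
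\begin{equation}\label{level}
2(T_0+\dots+T_j)\le 3T_j .
\end{equation}
In particular each traveller is within distance $3U$ of its goal. There are at most $2Z^3B^{D+1}\le U$ keepers. Therefore
\begin{equation}\label{sic}
15\gamma WZU\le y^2\le\SIC\le y^2+4ZU\le 64\gamma WZU .
\end{equation}

\emph{Proof of (1).} Let $S$ be feasible with $w(S)\le W$. The $i$th traveller waits $2i$ timesteps and then follows a directed path through $S$. It uses no source or sink station but its own, and two travellers visit any common node at least two timesteps apart. The keepers of the valves leaving $V_j$, and those of the gates in $S\cap V_j$, step onto their goals at time $5T_j$. By \eqref{level}, no traveller is there after time $3T_j+2Z\le4T_j$. All other keepers are in nobody's way and move at once, as do the padding robots. This solution is polite. Its flowtime is at most
\[
y^2+4ZU+5ZU+5WZU+U\le y^2+15WZU,
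\]
where the terms count the padding, the travellers, the valves, the gates of $S$ and the other keepers. By \eqref{sic} this is at most $(1+1/\gamma)\SIC$.

\emph{Proof of (2).} Take any solution. Erasing loops from the walk of a traveller leaves a simple path $x_0,x_1,\dots$ from its start to its goal, such that the traveller occupies $x_a$ at some time that is at least $a$. This path contains no pendant leaf, so it traverses completely every road that it enters.

Suppose one of these paths traverses a road backward, say a road leaving $V_j$. It passes $T_{j+1}$ plain nodes before it meets the valve. By \eqref{toll}, the keepers of that valve contribute more than $b_jT_{j+1}=BU\ge64\gamma^2WZU$ to the flowtime.

Otherwise every traveller's simple path follows a directed path from its source to its sink. The gates on these paths form a feasible set $S$. If $u\in S\cap V_j$, then some simple path crosses all toll nodes in the station of $u$ after a road with $T_j$ plain nodes. By \eqref{toll}, their keepers contribute at least $w(u)Zb_jT_j=w(u)ZU$. The total is at least $w(S)ZU>64\gamma^2WZU$.

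In both cases the flowtime exceeds $\gamma\cdot\SIC$ by \eqref{sic}.
\end{proof}

\section{Proof of Hardness for the Flowtime}\label{gap}
It remains to show that cheap feasible sets are hard to find at constant depth. The reduction of Dodis and Khanna (1999) from Label Cover gives a gap of the size we want, but it takes quasipolynomial time; see the account in (Dinur and Manurangsi 2018). To obtain NP-hardness we start from constraints on more than two variables, as Dinur and Safra (2004) did for other minimization problems.

\begin{definition}[constraint system]
A \emph{constraint system of arity $D$} has variables ranging over an alphabet $\Sigma$ and a list $\cC$ of constraints. A constraint $c$ consists of variables $x_{c,1},\dots,x_{c,D}$ and a set $\Sat(c)\subseteq\Sigma^D$ of satisfying tuples. The \emph{value} of the system is the largest fraction of constraints satisfied by one assignment.
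\end{definition}

\begin{theorem}[Dinur et al.\ 2011]\label{pcp}
For every $0<\beta<1$ there are a constant $D$ and a polynomial-time reduction from Boolean formulas of length $N$ to constraint systems of arity $D$ with $|\Sigma|\le N^{O(1)}$, with the following property. Satisfiable formulas give value $1$, and for large $N$ unsatisfiable formulas give value at most $\delta=2^{-(\log N)^\beta}$.
\end{theorem}

By the \emph{sliding scale conjecture} we mean the same statement with $\delta=N^{-a}$, for some constants $D$ and $a>0$. By merging repeated variables and adding dummy ones, we may assume that $D\ge2$ and that the variables of each constraint are distinct. We may also assume that $N$ is large and that no $\Sat(c)$ is empty, since otherwise the formula can be decided directly.

\begin{lemma}[Main Gap Lemma]\label{gaplemma}
Fix $D\ge2$. From such a constraint system of size $N^{O(1)}$ we can build, in time $N^{O(1)}$, a gate network of depth $D$ and positive integers $W\le N^{O(1)}$ and $\Lambda=2^{O(\sqrt{\log N})}$ with the following properties.
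\begin{enumerate}
\item If the value is $1$, then some feasible set has weight at most $W$.
\item If the value is at most $\delta$, and $\Gamma>0$ satisfies $(12D^2\Lambda\Gamma)^D\delta<1/8$, then every feasible set has weight above $\Gamma W$.
\end{enumerate}
\end{lemma}

The natural attempt is to have a gate for each variable and value, and a demand for each constraint, whose paths spell out its satisfying tuples. This fails because a path can change its tuple, and even its constraint, at a shared gate. Writing the tuple and the constraint into the gate prevents that, but then gates are no longer shared. We will write both in a disguised form. The tuple is masked by an additive pad. The constraint and the pads are encoded in the direction of a line, of which each gate sees only one point. We give the construction and two lemmas, and then return to the proof.

\subsection{The network}
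Let $M=|\Sigma|^D$, and identify $\Sigma^D$ with $\mathbb Z/M\mathbb Z$ by any bijection. Let $\Theta=\cC\times(\mathbb Z/M\mathbb Z)^D$. An element $(c,\rho)$ of $\Theta$ is a constraint together with $D$ pads $\rho_1,\dots,\rho_D$.

Choose a prime $R>D$ with $\sqrt{\log N}\le\log R\le\sqrt{\log N}+2$. Let $d_0$ and then $d$ be the least positive integers with
\[
R^{d_0}\ge|\Theta|,\qquad Q:=R^d\ge D\,(4MR^{d_0})^{2^D}.
\]
Then $Q\le N^{O(1)}$ and $d_0\le d=O(\sqrt{\log N})$. Let $\F$ be the field with $Q$ elements, which we can construct by exhaustive search. Identify its additive group with $\F_R^d$, and let $\sigma:\F\to\F_R^{d_0}$ keep the first $d_0$ coordinates. Fix a map $\kappa:\F_R^{d_0}\to\Theta$ whose fibers have size at most $2R^{d_0}/|\Theta|$, and put
\[
\theta(v)=\kappa(\sigma(v^D))\qquad(v\in\F).
\]
For $z\in\F$ let $\bar z\in\{0,\dots,R-1\}^d$ be its coordinate vector, viewed over the integers. For $p,v\in\F$ and $1\le j\le D$ define the integer point
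\[
P_j(p,v)=\bigl(\bar p+j\bar v,\ j\|\bar v\|^2\bigr),
\]
where the norm is Euclidean. It lies in the box
\[
\cP=\{0,\dots,(D+1)R-1\}^d\times\{0,\dots,DdR^2-1\}.
\]
The \emph{residue} of a point of $\cP$ is the element of $\F$ given by its first $d$ coordinates modulo $R$. Thus $P_j(p,v)$ has residue $p+jv$.

There is one demand, with its own source and sink, for each $(p,v)\in\F^2$. Let $\theta(v)=(c,\rho)$. For each $\alpha\in\Sat(c)$ the demand has a \emph{route}, which leads from its source to its sink through the gates
\[
\bigl(j,\ x_{c,j},\ \alpha_j,\ \alpha+\rho_j,\ P_j(p,v)\bigr)\in V_j,\qquad j=1,\dots,D.
\]
The network is the union of all routes, where gates with the same name are identified. The weight of a gate $(j,x,a,\mu,P)$ is the number of constraints whose $j$th variable is $x$. Finally put
\[
W=D\,|\cC|\,M\,|\cP|,\qquad \Lambda=|\cP|/Q=(D+1)^dDdR^2=2^{O(\sqrt{\log N})}.
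\]

\subsection{Two lemmas}
The first lemma says that sharing gates creates no new paths for a demand. It uses the convexity argument of Behrend (1946). Convex sets of directions were used to force unique paths in layered graphs by Hesse (2003).

\begin{lemma}\label{rigid}
Every directed path from the source of a demand to its sink is a route of that demand.
\end{lemma}

\begin{proof}
Let the demand be $(p,v)$. The first and last gates of the path carry the points $P_1(p,v)$ and $P_D(p,v)$. For $1\le j<D$, the arc of the path leaving $V_j$ lies on a route of some demand $(p_j,v_j)$, and it changes the point by $(\bar v_j,\|\bar v_j\|^2)$. Summing over $j$ gives
\[
\sum_j\bar v_j=(D-1)\bar v,\qquad\sum_j\|\bar v_j\|^2=(D-1)\|\bar v\|^2 .
\]
Hence $\sum_j\|\bar v_j-\bar v\|^2=0$, so every $v_j$ equals $v$. The $j$th gate then carries $P_j(p,v)$, so every $p_j$ equals $p$. All arcs of the path therefore lie on routes of $(p,v)$. Distinct routes of one demand have no gate in common, because their entries $\alpha+\rho_j$ differ. So the path stays on one route.
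\end{proof}

The second lemma says that $D$ separate tests, each seeing one point of a random line, are nearly independent of the constraint and pads that the line encodes. Expectations are over uniform choices.

\begin{lemma}\label{hide}
For all $f_1,\dots,f_D:\F\to[0,1]$ and $\theta\in\Theta$,
\[
\E_{p,v}\Bigl[\mathbf 1_{\theta(v)=\theta}\prod_{j=1}^Df_j(p+jv)\Bigr]\le\frac2{|\Theta|}\Bigl(\E_{p,v}\prod_{j=1}^Df_j(p+jv)+\frac1{4M}\Bigr).
\]
\end{lemma}

\begin{proof}
We use the Cauchy--Schwarz method of Babai et al.\ (1992). Let $\chi$ be a nontrivial additive character of $\F$, and let $I=\E_{p,v}\,\chi(v^D)\prod_jf_j(p+jv)$. Replace $(p,v)$ by $(p-\sum_iih_i,\ v+\sum_ih_i)$ and average over $h\in\F^D$. This gives $I=\E_{p,v}I_{p,v}$, where
\[
I_{p,v}=\E_h\,\chi\Bigl(\bigl(v+\textstyle\sum_ih_i\bigr)^D\Bigr)\displaystyle\prod_jf_j\Bigl(p+jv+\textstyle\sum_i(j-i)h_i\Bigr).
\]
The $j$th factor of the product is bounded by $1$ and does not depend on $h_j$. Applying Cauchy--Schwarz once for each $j$ therefore removes that factor and duplicates $h_j$, and we obtain
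\[
|I_{p,v}|^{2^D}\le\E_{h^0,h^1}\,\chi\Bigl(\sum_{\omega\in\{0,1\}^D}(-1)^{|\omega|}\bigl(v+\textstyle\sum_ih_i^{\omega_i}\bigr)^D\Bigr)
=\E_{h^0,h^1}\,\chi\Bigl(D!\displaystyle\prod_{i=1}^D(h_i^0-h_i^1)\Bigr).
\]
Since $R>D$, we have $D!\ne0$ in $\F$. Averaging over the last difference shows that the right side is the probability that one of the first $D-1$ differences vanishes. This is at most $D/Q$. Hence $|I|\le(D/Q)^{2^{-D}}\le1/(4MR^{d_0})$.

Now fix $\xi\in\F_R^{d_0}$ and expand the indicator of $\sigma(v^D)=\xi$ in the characters of $\F_R^{d_0}$. There are $R^{d_0}$ terms, each with a coefficient of modulus $R^{-d_0}$. Because $\sigma$ is linear and onto, a nontrivial character composed with $\sigma$ is a nontrivial character of $\F$. Therefore
\[
\E_{p,v}\Bigl[\mathbf 1_{\sigma(v^D)=\xi}\prod_jf_j(p+jv)\Bigr]\le R^{-d_0}\Bigl(\E_{p,v}\prod_jf_j(p+jv)+\frac1{4M}\Bigr).
\]
Sum this over $\xi\in\kappa^{-1}(\theta)$.
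\end{proof}

\subsection{The gap}
\begin{proof}[Proof of the Main Gap Lemma]
Suppose an assignment $A$ satisfies all constraints. The gates $(j,x,a,\mu,P)$ with $a=A(x)$ contain a route of every demand, and their total weight is at most $D|\cC|M|\cP|=W$. This proves (1).

For (2), let $S$ be any set of gates with $w(S)\le\Gamma W$. By Lemma \ref{rigid}, it suffices to show that a random demand has a route through $S$ with probability less than $1$. Let $\bar S$ arise from $S$ by replacing each point with its residue, and define
\[
\phi_j(x,a,z)=\frac1M\,\bigl|\{\mu:(j,x,a,\mu,z)\in\bar S\}\bigr|.
\]
By the choice of the weights,
\begin{equation}\label{mass}
\sum_{j=1}^D\E_{c\in\cC,\,z\in\F}\sum_{a\in\Sigma}\phi_j(x_{c,j},a,z)\le\frac{w(S)}{|\cC|MQ}\le D\Lambda\Gamma .
\end{equation}
Put $K=12D\Lambda\Gamma$. Call $(j,x,z)$ \emph{crowded} if $\sum_a\phi_j(x,a,z)>K$. Call a demand $(p,v)$ with $\theta(v)=(c,\rho)$ crowded if $(j,x_{c,j},p+jv)$ is crowded for some $j$.

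Lemma \ref{hide} with all $f_j=1$ shows that each constraint belongs to a random demand with probability at most $3/|\cC|$. For fixed $v$, each $p+jv$ is uniform. So \eqref{mass} and Markov's inequality show that a random demand is crowded with probability at most $3D\Lambda\Gamma/K=1/4$.

Let $\pi$ be the probability that a random demand is not crowded and has a route through $S$. For $\theta=(c,\rho)$ and $\alpha\in\Sat(c)$, let $f_j^{\theta,\alpha}(z)=1$ if $(j,x_{c,j},\alpha_j,\alpha+\rho_j,z)\in\bar S$ and $(j,x_{c,j},z)$ is not crowded, and let it be $0$ otherwise. A union bound over $\alpha$, Lemma \ref{hide} and $|\Sat(c)|\le M$ give
\begin{align*}
\pi&\le\sum_{\theta=(c,\rho)}\ \sum_{\alpha\in\Sat(c)}\E_{p,v}\Bigl[\mathbf 1_{\theta(v)=\theta}\prod_jf_j^{\theta,\alpha}(p+jv)\Bigr]\\
&\le\frac12+2\,\E_{p,v}\,\E_{\theta=(c,\rho)}\sum_{\alpha\in\Sat(c)}\prod_jf_j^{\theta,\alpha}(p+jv).
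\end{align*}
In the last expression the pads are uniform, and independent of each other and of $p,v,c$. Let $\phi^\circ_j(x,a,z)$ be $0$ if $(j,x,z)$ is crowded and $\phi_j(x,a,z)$ otherwise. Averaging over the pads yields
\[
\pi\le\frac12+2\,\E_{p,v}\,Y(p,v),\qquad Y(p,v)=\E_c\sum_{\alpha\in\Sat(c)}\prod_j\phi_j^\circ(x_{c,j},\alpha_j,p+jv).
\]
Fix $p$ and $v$. Assign the variables independently, giving $x$ the value $a$ with probability at least
\[
\frac1{DK}\sum_j\phi_j^\circ(x,a,p+jv).
\]
This is possible because these numbers sum to at most $1$ over $a$. The variables of a constraint are distinct, so the expected fraction of satisfied constraints is at least $(DK)^{-D}Y(p,v)$. Hence $Y(p,v)\le(DK)^D\delta<1/8$, and $\pi<3/4$. Adding the crowded demands gives a probability less than $1$.
\end{proof}

Combining the two reductions gives our first result.

\begin{theorem}\label{flow}
Fix $0<\epsilon<1$ and let $\gamma(n)=2^{(\log n)^{1-\epsilon}}$. For PERR instances on connected $n$-node graphs of maximum degree three, it is NP-hard to distinguish the following cases.
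\begin{enumerate}
\item Some polite solution has flowtime at most $(1+1/\gamma(n))\SIC$.
\item Every solution has flowtime above $\gamma(n)\cdot\SIC$.
\end{enumerate}
In particular, the minimum flowtime is NP-hard to approximate within $\gamma(n)$. If the sliding scale conjecture holds, both statements hold with $\gamma(n)=n^{c_1}$ for some constant $c_1>0$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{pcp} with $\beta>\max\{1/2,1-\epsilon\}$, and then Lemma \ref{gaplemma}. Let $\gamma$ be the largest integer with $(12D^2\Lambda\cdot64\gamma^2)^D\delta<1/8$. Since $\log\Lambda=O(\sqrt{\log N})$, we have $\log\gamma=\Theta((\log N)^\beta)$. Apply Lemma \ref{roadlemma} with this $\gamma$. The instance has $n\le N^{O(1)}$ nodes, so $\gamma\ge2\gamma(n)$ for large $N$. Satisfiable formulas thus give case (1), and unsatisfiable ones give case (2). The ratio between the two bounds of Lemma \ref{roadlemma} is at least $\gamma/2\ge\gamma(n)$, which gives the statement on approximation.

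Under the conjecture the same choice gives $\gamma=N^{\Theta(1)}$. This is at least $2n^{c_1}$ for a suitable constant $c_1>0$.
\end{proof}

\section{Trees with Two Centers}\label{trees}
We now turn to the makespan. When every node is occupied, a timestep permutes the nodes. On a tree this permutation has no cycle of length three or more, so a timestep is a set of disjoint swaps. This gives a simple lower bound.

\begin{definition}[load]
In a fully occupied tree, let $m_e$ be the number of robots whose path from start to goal crosses the edge $e$ in a given direction. This number is the same for both directions. The \emph{load} of a node $v$ is $\sum_{e\ni v}m_e$, and $\Load$ is the largest load of a node.
\end{definition}

The edge $e$ needs at least $m_e$ swaps, and a node takes part in at most one swap per timestep. So the makespan is at least $\Load$.

Our trees have two adjacent nodes of maximum load. To swap with each other, they must be ready at the same moment. One of them will have exactly five timesteps of other work between such swaps, so the work of the other must also be cut into pieces of length five. This is a disjoint paths problem with length constraints, of a kind long known to be NP-hard (Itai et al.\ 1982). We encode the following problem in it.

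\begin{theorem}[Petrank 1994]\label{3dm}
There is a constant $\eta>0$ for which the following is NP-hard. We are given disjoint sets $X_1,X_2,X_3$ of size $q$, and triples from $X_1\times X_2\times X_3$ such that each element lies in at most three triples. We must distinguish instances with $q$ disjoint triples from instances with at most $(1-\eta)q$ disjoint triples.
\end{theorem}

Let $m$ be the number of triples. We may assume that $q$ is large and that each element $z$ lies in $d_z\ge1$ triples, so that $q\le m\le3q$.

\subsection{The delivery graph}
We first define a directed multigraph $H$, whose vertices we call \emph{depots}. There are two \emph{hubs} $h_L$ and $h_R$, a depot for each triple, and a depot for each element. An \emph{$a$-chain} is a directed path with $a$ arcs whose interior vertices are new depots. We use colors $1,2,3$, and read color $4$ as color $1$.
\begin{itemize}
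\item For each triple $t$ and color $a$, add an $a$-chain from $h_L$ to $t$, the \emph{entry} of color $a$.
\item For each triple $t$ and element $z\in t$, add an \emph{incidence arc} from $t$ to $z$.
\item For each $z\in X_i$, add $d_z$ \emph{exits} from $z$ to $h_R$. One has color $i$ and the others have color $i+1$. An exit of color $a$ is a $(4-a)$-chain.
\item Add $3m$ \emph{return chains}, which are $5$-chains from $h_R$ to $h_L$.
\end{itemize}
Every depot has equal in-degree and out-degree. The hub $h_R$ and the interior depots of the return chains are \emph{right} depots. All others are \emph{left} depots.

Each color occurs on $q+(m-q)=m$ exits. So the entries, incidence arcs and exits have $6m+3m+6m=15m$ arcs, and these are exactly the arcs with a left tail. The return chains have $15m$ arcs as well. Exactly $3m$ arcs go from left to right, all ending at $h_R$, and exactly $3m$ go from right to left, all ending at $h_L$.

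\begin{definition}[tour]
A \emph{tour} is a directed path from $h_L$ to $h_R$ with exactly five arcs.
\end{definition}

A path from $h_L$ to $h_R$ consists of an entry of some color $a$, an incidence arc, and an exit of some color $a'$. It has $5+a-a'$ arcs. So it is a tour exactly when $a=a'$, and we then call $a$ its color.

\begin{lemma}\label{tours}
If there are $q$ disjoint triples, then the arcs with a left tail can be partitioned into $3m$ tours. Conversely, if there are at least $3m-b$ arc-disjoint tours, then there are at least $q-b$ disjoint triples.
\end{lemma}

\begin{proof}
Given $q$ disjoint triples, color the incidence arc from $t$ to $z\in X_i$ with $i$ if $t$ is one of them, and with $i+1$ otherwise. The colors at each triple are those of its entries, and the colors at each element are those of its exits. Joining pieces of equal color gives the partition.

For the converse, give each incidence arc that lies on one of the tours the color of that tour. At most $b$ incidence arcs stay uncolored. Call a triple \emph{complete} if its three incidence arcs are colored. Their colors are then distinct, and the arc into $X_i$ has color $i$ or $i+1$. The only possible patterns are $(1,2,3)$ and $(2,3,1)$. Select the complete triples with pattern $(1,2,3)$. They are disjoint, because an element of $X_i$ has only one exit of color $i$.

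At most $b$ elements of $X_1$ lie in an incomplete triple. Let $z\in X_1$ be any other element. All $d_z$ arcs into $z$ lie on tours, so all its exits do, including the one of color $1$. The triple on that tour is complete and has pattern $(1,2,3)$. Hence at least $q-b$ triples are selected.
\end{proof}

\subsection{The tree}
Take two adjacent nodes $v_L$ and $v_R$, the \emph{centers}. Make every left depot a neighbor of $v_L$ and every right depot a neighbor of $v_R$. Attach to each depot as many leaves as its out-degree in $H$. For each arc of $H$, create a robot that starts on a leaf of its tail and has its goal on a leaf of its head. Do this so that each leaf is the start of one robot and the goal of one robot. We identify arcs with their robots. Each depot and each center holds a robot whose start is its goal.

This tree is fully occupied and has diameter five. It has $30m$ leaves and $2+19m+3q$ depots, so $30m\le n\le56m$. Each center has load $15m+3m=18m$, and every other node has load at most $6m$. Thus $\Load=18m$.

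\section{Makespan Analysis}\label{analysis}
\begin{lemma}\label{yes}
If the arcs with a left tail can be partitioned into $3m$ tours, then some solution has makespan at most $18m+3$.
\end{lemma}

\begin{proof}
After one preparatory timestep we run $3m$ rounds of six timesteps. Each round handles one tour and one return chain. Let the tour have arcs $e_1,\dots,e_5$. In step $i\le5$ of the round, $v_L$ swaps with the tail of $e_i$ and receives $e_i$. Meanwhile $v_R$ does the same along the return chain. In step $6$ the centers swap with each other.

For $i\le4$, the robot $e_i$ is thereby delivered to its head in step $i+1$. The robot $e_5$ is delivered to $h_R$ in the first step after the round. The return chain is delivered in the same way. In the first round each center leaves its own robot at its hub. After the last round we add one step in which each center swaps with its hub, delivering the last robot and taking its own back.

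It remains to make sure that each depot holds the required robot when it is visited. Every depot fetches its first outgoing robot from a leaf in the preparatory step. A depot is visited at most once per round, a hub in step $1$ and any other depot in one of steps $2$ to $5$. So at least two free timesteps separate consecutive visits. In the timestep after any visit, the depot swaps the robot just delivered into its goal leaf, unless that robot belongs to a center. If another visit is to come, it uses the next timestep to swap with the leaf holding the robot required then, unless it already holds that robot. Neither swap moves a robot off its goal leaf.

One timestep after the last visits to the hubs, all leaves and both centers hold the correct robots. The robot belonging to a depot has stayed on that depot and its leaves, so it is at its goal too. The total time is $1+18m+1+1$.
\end{proof}

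The next lemma shows that every nearly optimal solution must look like this one most of the time.

\begin{lemma}\label{no}
If some solution has makespan $18m+\Delta$, then $H$ has at least $3m-126\Delta-6$ arc-disjoint tours.
\end{lemma}

\begin{proof}
Call an edge \emph{central} if it contains a center, and let $n_e\ge m_e$ be the number of swaps on $e$. At each center, the sum of $n_e-m_e$ over its edges, plus the number of timesteps in which it makes no swap, equals $\Delta$.

Every robot must cross each central edge on its path at least once, and there are at most three such edges. Beyond these necessary crossings, the robots make $2\sum_e(n_e-m_e)\le4\Delta$ crossings of central edges in total. Call a robot \emph{direct} if it makes none of these extra crossings. At most $4\Delta$ robots are not direct, and together they cross central edges at most $4\Delta+3\cdot4\Delta=16\Delta$ times.

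Call a timestep \emph{good} if both centers take part in swaps and all robots in these swaps are direct. At most $2\Delta+16\Delta=18\Delta$ timesteps are not good. A direct robot crosses central edges only forward along its path. So in a good timestep the robot on each center advances along its path, and a robot that a center receives from a depot is an arc whose tail is that depot. It follows that, during consecutive good timesteps in which a center swaps with depots, the arcs it receives form a directed walk in $H$.

Suppose the centers swap with each other in timestep $t$, and the timesteps $t,\dots,t+6$ all exist and are good. After timestep $t$, the center $v_R$ holds an arc from left to right, whose head is $h_R$. So it swaps with $h_R$ next and receives the first arc of a return chain. It is then forced along that chain: it receives its five arcs in timesteps $t+1,\dots,t+5$ and passes the last one to $v_L$ in timestep $t+6$.

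During $t+1,\dots,t+5$ the center $v_L$ must therefore swap with left depots. It begins with an arc whose head is $h_L$, so it receives five arcs with left tails that form a walk from $h_L$. The fifth crosses to $v_R$ in timestep $t+6$, so its head is $h_R$. These five arcs form a tour.

For different such $t$ the intervals $t+1,\dots,t+5$ are disjoint, and a direct robot enters $v_L$ at most once. So the tours are arc-disjoint. The centers swap with each other at least $3m$ times. At most $6$ of these swaps are too close to the end, and each timestep that is not good excludes at most $7$ of them. At least $3m-7\cdot18\Delta-6$ remain.
\end{proof}

\begin{theorem}\label{tree}
There is a constant $c_0>0$ such that, for PERR instances on fully occupied $n$-node trees of diameter five with $n/4\le\Load\le n$, it is NP-hard to distinguish the following cases.
\begin{enumerate}
\item Some solution has makespan at most $\Load+3$.
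\item Every solution has makespan at least $\Load+3c_0n$.
\end{enumerate}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a solution of makespan at most $(1+c_0)\mathrm{OPT}+c_0n$ on these trees, where $\mathrm{OPT}$ is the minimum makespan.
\end{theorem}

\begin{proof}
Use the tree of Section \ref{trees}, for which $n/4\le18m\le n$. If there are $q$ disjoint triples, then Lemmas \ref{tours} and \ref{yes} give case (1). If there are at most $(1-\eta)q$, then Lemmas \ref{tours} and \ref{no} show that every solution of makespan $18m+\Delta$ has $126\Delta+6\ge\eta q$. Since $n\le168q$ and $q$ is large, case (2) holds with $c_0=\eta/10^5$.

In case (1), an algorithm with the stated guarantee would return a makespan of at most $\Load+2c_0n+O(1)$. For large $n$ this distinguishes the two cases.
\end{proof}

\section{Discussion}
The two theorems point to different difficulties that survive when swaps are allowed. For the flowtime it is the choice of paths. In the yes-instances of Theorem \ref{flow} it is enough to restrict every robot to an individual shortest path and delay its start. What is hard is to choose these paths so that they keep few other robots away from their goals. In Theorem \ref{tree} there is no choice of paths at all, and the difficulty lies entirely in the order of the swaps.

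Both proofs have limits. The flowtime construction needs the convention that a robot pays until its final arrival, and it gives no bound for planar maps. Each layer of gates needs a new time scale, so the graph has polynomial size only at constant depth. This is why our polynomial factor is conditional. The makespan construction needs nodes of large degree, and its constant $c_0$ is small.

We do not know whether the makespan has an asymptotic approximation scheme on trees of bounded degree. It would also be valuable to determine how well the flowtime can be approximated on grid maps with obstacles, where PERR algorithms are usually tested.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

O. Aichholzer, E. D. Demaine, M. Korman, A. Lubiw, J. Lynch, Z. Mas\'arov\'a, M. Rudoy, V. Vassilevska Williams and N. Wein (2022). Hardness of token swapping on trees. \emph{ESA}. arXiv:2103.06707.

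N. Alon, F. R. K. Chung and R. L. Graham (1994). Routing permutations on graphs via matchings. \emph{SIAM J. Discrete Math.} 7.

L. Babai, N. Nisan and M. Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{J. Comput. System Sci.} 45.

F. A. Behrend (1946). On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Nat. Acad. Sci. USA} 32.

M. Bellare, S. Goldwasser, C. Lund and A. Russell (1993). Efficient probabilistically checkable proofs and applications to approximation. \emph{STOC}.

I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra (2011). PCP characterizations of NP: toward a polynomially-small error-probability. \emph{Comput. Complexity} 20.

I. Dinur and P. Manurangsi (2018). ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

I. Dinur and S. Safra (2004). On the hardness of approximating label-cover. \emph{Inform. Process. Lett.} 89.

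Y. Dodis and S. Khanna (1999). Designing networks with bounded pairwise distance. \emph{STOC}.

J. Drain (2018). Two algorithms for the package-exchange robot-routing problem. arXiv:1812.10215.

T. Geft (2026). Hardness of multi-agent path finding on trees: a unified approach. arXiv:2606.06686.

W. Hesse (2003). Directed graphs requiring large numbers of shortcuts. \emph{SODA}.

A. Itai, Y. Perl and Y. Shiloach (1982). The complexity of finding maximum disjoint paths with length constraints. \emph{Networks} 12.

H. Ma (2026). Goal staying makes sum-of-costs anonymous multi-agent path finding NP-hard. arXiv:2608.28658.

H. Ma, C. Tovey, G. Sharon, T. K. S. Kumar and S. Koenig (2016). Multi-agent path finding with payload transfers and the package-exchange robot-routing problem. \emph{AAAI}.

E. Petrank (1994). The hardness of approximation: gap location. \emph{Comput. Complexity} 4.

L. Zhang (1999). Optimal bounds for matching routing on trees. \emph{SIAM J. Discrete Math.} 12.

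\endgroup
\end{document}
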